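\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{{\bf r}}
\newcommand{\Ul}{U^{(l)}_{\omega}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf A short proof of the risk bounds for simultaneous wavelet deconvolution in random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L^2$-risk bounds of Benhaddou (2026) for hard thresholding in multichannel deconvolution with random design are given a short, elementary proof. Conditionally on the errors, an empirical wavelet coefficient is a sum of independent variables. One moment of order $\ln N$ then handles i.i.d.\ errors and both homoskedastic and heteroskedastic long-memory errors, with no martingales, truncation or exceptional events. The original statement needs three changes of tuning and, in the heteroskedastic case, one hypothesis that its proof uses tacitly. Counterexamples show that it is false without them. We also correct the lower bound: its long-memory phase is set by the weakest memory among the channels, not the strongest.

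\medskip\noindent
{\bf AMS Subject Classification: 62G05, 62G08, 62G20}
\end{abstract}

\section{Introduction}

Suppose that a real $1$-periodic function $f$ is observed through a fixed number $\rr$ of independent channels,
\begin{equation}\label{model}
y_{li}=(f*g_l)(t_{li})+\sigma_l(t_{li})\,\eps^{(l)}_i,\qquad l=1,\dots,\rr,\quad i=1,\dots,N .
\end{equation}
The real, periodic, integrable kernels $g_l$ and the functions $\sigma_l$ are known. In channel $l$ the points $t_{li}$ are i.i.d.\ with a known density $h_l$ on $[0,1]$, and are independent of the errors. The errors are centered Gaussian with variance $\tau_l^2>0$. They are either i.i.d., or have long memory in the sense that
\begin{equation}\label{lm}
\eps^{(l)}_i=\sum_{m\ge0}a^{(l)}_m\eta^{(l)}_{i-m},\qquad a^{(l)}_0=1,\qquad a^{(l)}_m\sim m^{-(1+\alpha_l)/2},\qquad \Var\bar\eps^{(l)}\sim\pi_lN^{-\alpha_l}.
\end{equation}
Here the $\eta^{(l)}_i$ are i.i.d.\ Gaussian, $0<\alpha_l<1$, and $\bar\eps^{(l)}=N^{-1}\sum_{i=1}^N\eps^{(l)}_i$. We distinguish three cases:
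\begin{center}
(I) i.i.d.\ errors;\quad (II) long memory, constant $\sigma_l$;\quad (III) long memory, general $\sigma_l$.
\end{center}

On a regular grid, periodic wavelet deconvolution was developed by Johnstone et al.\ (2004). De Canditiis and Pensky (2006) treated several channels, and Benhaddou et al.\ (2014) and Kulik, Sapatinas and Wishart (2015) added long memory.

For direct regression in random design, Efromovich (1999) and Yang (2001) found that homoskedastic long memory affects only the estimation of the mean. Thresholding in that setting was analyzed by Kulik and Raimondo (2009) through a martingale approximation. Benhaddou and Liu (2022) carried their method to additive models, and Benhaddou (2026), cited below as [B], carried it to model \eqref{model}. The main result of [B] is its Theorem~2, which bounds the risk of a hard-thresholding estimator in the three cases. Cases II and III are called $\Delta=0$ and $\Delta\ne0$ there.

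Our purpose is to prove that theorem simply. Once the errors are held fixed, the observations are independent, because the design points are. The usual bound for independent sums then applies, and the dependence enters only through the mean and the mean square of the errors. This gives a moment bound of order $\ln N$ (Lemma~\ref{lem:mom}), and the rest of the argument is deterministic. The whole proof consists of Lemmas~\ref{lem:mom}--\ref{lem:besov} and the proof of Theorem~\ref{th:up}. It uses only standard properties of Meyer wavelets and Gaussian variables.

Theorem~2 of [B] is not correct exactly as printed. We obtain all of its rates, for the same estimator, after four repairs. Proposition~\ref{prop} gives a counterexample to the printed version for each of them. To settle optimality we also prove the lower bounds (Theorem~\ref{th:low}), whose long-memory part has to be corrected as well. The proof of the main theorem uses neither of these two supplements.

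\section{Wavelet Representation and Assumptions}

We write $\tilde u(m)$ for the Fourier coefficients of a function $u$, and $\|u\|_1,\|u\|_2,\|u\|_\infty$ for its norms on $[0,1]$. Positive constants $C,c$ do not depend on $N$, $f$ or the wavelet indices, and $N$ is always large.

Let $\psi_\omega$, $\omega=(j,k)$, $j\ge m_o-1$, be a smooth periodized Meyer basis, and let $\beta_\omega=\int f\psi_\omega$. Level $m_o-1$ holds the $2^{m_o}$ scaling functions, and each level $j\ge m_o$ holds $2^j$ wavelets. Recall (see Johnstone et al.\ (2004)) that $\tilde\psi_{jk}(m)=0$ if $|m|>2^{j+2}/3$, and also if $j\ge m_o$ and $|m|<2^j/3$. The decay of the mother wavelet gives $\|\psi_{jk}\|_1\le C2^{-j/2}$ and $\sum_k|\psi_{jk}|\le C2^{j/2}$.

For $1\le p,q\le\infty$ put
\[
p^*=1/p-1/2,\qquad s^*=s-p^*,\qquad p'=p\wedge2,\qquad s'=s+1/2-1/p'.
\]
We take $s'>0$, so that all the rate exponents lie in $(0,1)$. The following assumptions are those of [B], with A.4 given its natural meaning at $m=0$.

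\head{Assumption A.1.} $\|f\|_\infty\le M$.

\head{Assumption A.2.} $0<m_{l1}\le h_l\le m_{l2}<\infty$. In particular $m_{l1}\le1$.

\head{Assumption A.3.} $0<\sigma_{lo}\le\sigma_l\le\sigma_{l1}<\infty$.

\head{Assumption A.4.} $K_{l1}\le(|m|\vee1)^{2\nu_l}|\tilde g_l(m)|^2\le K_{l2}$ for all $m$, where $\nu_l,K_{l1},K_{l2}>0$.

\head{Assumption A.5.} $f\in B^s_{p,q}(A)$, that is, the sequence $2^{js^*}\|(\beta_{jk})_k\|_{\ell^p}$ has $\ell^q$-norm at most $A$.

\medskip
Given weights $\theta_l$, which may depend on $j$ and $N$, define real trigonometric polynomials $\Ul$ by
\[
\tilde U^{(l)}_\omega(m)=\frac{\theta_l\,\tilde g_l(m)\,\tilde\psi_\omega(m)}{G_j(m)},\qquad G_j(m)=\sum_l\theta_l|\tilde g_l(m)|^2 .
\]
Parseval's identity gives
\begin{equation}\label{pars}
\sum_l\int\Ul\,(f*g_l)=\beta_\omega,\qquad \sum_l\frac{\|\Ul\|_2^2}{\theta_l}=\sum_m\frac{|\tilde\psi_\omega(m)|^2}{G_j(m)} .
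\end{equation}

\section{Estimation Algorithm}

The estimator of [B] is
\begin{equation}\label{est}
\widehat f=\sum_{j<J}\sum_k\widehat\beta_{jk}\,\II\big(|\widehat\beta_{jk}|>\lambda_j\big)\psi_{jk},\qquad
\widehat\beta_\omega=\frac1N\sum_{l}\sum_{i=1}^N\frac{y_{li}\,\Ul(t_{li})}{h_l(t_{li})} .
\end{equation}
To write its weights and thresholds in one formula, let $n_{lj}=2^{-j}\pi_lN^{-\alpha_l}$ in case III and $n_{lj}=0$ otherwise. A common factor in the weights does not change $\Ul$, so we may take
\begin{equation}\label{tune}
\theta_l=\Big[\frac1{Nm_{l1}}+n_{lj}\Big]^{-1},\qquad
v_j^{-2}=\sum_l\Big[\frac1N+n_{lj}\Big]^{-1}2^{-2\nu_lj},\qquad
\lambda_j=\rho\,v_j\ln^\gamma N .
\end{equation}

Let $\nu_o=\min_l\nu_l$ and $\alpha_o=\min_l\alpha_l$. Let $l^*$ be the channel with the largest $\alpha_l$, with ties broken by the smallest $\nu_l$, and write $\alpha^*,\nu^*$ for its parameters. For large $N$ this channel minimizes $2^{2\nu_l}N^{-\alpha_l}$, which is the rule of [B]. Put $\nu=\nu_o$ in cases I and II, and $\nu=\nu^*$ in case III. We allow any integer $J$ with
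\begin{equation}\label{J}
\frac{N^{1/(2\nu+1)}}{2\ln N}\le2^J\le N^{1/(2\nu+1)} .
\end{equation}
The choice in [B] is $2^J=N^{1/(2\nu+1)}/\ln N$, up to rounding.

Let $\kappa=\min_lm_{l1}K_{l1}4^{-\nu_l}$. By A.4 and $m_{l1}\le1$, we have $G_j(m)\ge\kappa v_j^{-2}$ for $|m|\le2^{j+1}$. Hence \eqref{pars} and the Cauchy--Schwarz inequality give
\begin{equation}\label{norm}
\sum_l\theta_l^{-1/2}\|\Ul\|_2\le\sqrt{\rr/\kappa}\;v_j .
\end{equation}

The factor $2^{-j}$ in $n_{lj}$ presupposes the following estimate. It is used in [B] to bound the term $\Delta_{22}$ in the proof of Lemma~1 there, but it does not follow from A.1--A.5.

\head{Assumption A.6} (case III only). There is a constant $K$ such that $|\int\Ul\sigma_l|\le K2^{-j/2}\|\Ul\|_2$ for all $l$, $\omega$ and $N$.

\begin{remark}\label{rem:A6}
A.6 holds if the $\sigma_l$ have bounded variation. It also holds for arbitrary bounded $\sigma_l$ if $|\tilde g_l(m+1)-\tilde g_l(m)|\le C|m|^{-\nu_l-1}$ for all $l$ and $m\ne0$.
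\end{remark}

Set $K=0$ in cases I and II, and $D=\max_l(M\|g_l\|_1+\sigma_{l1}\tau_l)$. From now on,
\[
P=\ln N,\qquad \|X\|_P=(\EE|X|^P)^{1/P}\quad\text{for a random variable }X .
\]

\begin{lemma}\label{lem:mom}
Under A.1--A.4, for large $N$ and all $j<J$,
\begin{equation}\label{mom1}
\Big\|\widehat\beta_\omega-\beta_\omega-\sum_l\bar\eps^{(l)}\!\int\Ul\sigma_l\Big\|_P\le2D\sqrt{\rr P/\kappa}\;v_j .
\end{equation}
If in addition $j\ge m_o$ in case II, and A.6 holds in case III, then
\begin{equation}\label{mom2}
\|\widehat\beta_\omega-\beta_\omega\|_P\le3(D+K)\sqrt{\rr P/\kappa}\;v_j .
\end{equation}
\end{lemma}

The next inequality explains why this one moment is enough.

\begin{lemma}\label{lem:thr}
For real $\beta,\xi$ and $\lambda>0$, let $u=|(\beta+\xi)\II(|\beta+\xi|>\lambda)-\beta|$. Then $u\le|\xi|+\lambda$ and, for $P\ge2$,
\[
u^2\le9\min(\beta^2,\lambda^2)+3\lambda^2\big(2|\xi|/\lambda\big)^P .
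\]
\end{lemma}

\section{Asymptotic Properties of the Estimator}

Let $\Theta$ be the class of functions satisfying A.1 and A.5, and let $\mathcal R=\inf_{\check f}\sup_{f\in\Theta}\EE\|\check f-f\|_2^2$ be its minimax risk. Write $\Sigma_l$ for the covariance matrix of $(\eps^{(l)}_i)_{i\le N}$, and ${\bf1}$ for the vector of ones.

\head{Assumption A.7} (lower bounds under long memory only). $\Tr\Sigma_l^{-1}\le CN$ and ${\bf1}^T\Sigma_l^{-1}{\bf1}\le CN^{\alpha_l}$.

\medskip
Both estimates are used in [B]. The justification offered there is $\lambda_{\min}(\Sigma_l)\ge cN^{1-\alpha_l}$, which contradicts $\Tr\Sigma_l=N\tau_l^2$. We therefore state them as a hypothesis.

\begin{remark}\label{rem:A7}
A.7 holds if the spectral density of $\eps^{(l)}$ is at least $c|x|^{\alpha_l-1}$ on $[-\pi,\pi]$.
\end{remark}

\begin{theorem}\label{th:low}
Let $s\ge\max(1/p,1/2)$. Assume A.2--A.4, and A.7 in cases II and III. With $\sigma_o=\min\{\sigma_{lo}:\nu_l=\nu_o\}$,
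\[
\mathcal R\ge cA^2\begin{cases}
\big[\sigma_o^2/(A^2N)\big]^{\frac{2s}{2s+2\nu_o+1}},& s>(2\nu_o+1)p^*,\\[3pt]
\big[\sigma_o^2\ln N/(A^2N)\big]^{\frac{2s^*}{2s^*+2\nu_o}},& s\le(2\nu_o+1)p^* .
\end{cases}
\]
In case II one also has $\mathcal R\ge cN^{-\alpha^*}$.
\end{theorem}

The nonparametric upper rates are all values of one function. For $a>0$ and $0<x\le1/e$, define
\[
\Phi_a(x)=\begin{cases}
x^{\frac{2s}{2s+a}},& s>ap^*,\\[3pt]
x^{\frac{2s'}{2s'+a-1}}\,[\ln(1/x)]^{\II(s=ap^*)},& s\le ap^* .
\end{cases}
\]
In the second line, $s'>0$ forces $p<2$ and $a>1$. Thus $\Phi_a(x)\ge x$ in both lines.

\begin{lemma}\label{lem:besov}
Under A.5, $\ \sum_{j,k}\min\big(\beta_{jk}^2,\,A^2x\,2^{j(a-1)}\big)\le CA^2\Phi_a(x)$, with $C$ independent of $A$ and $x$.
\end{lemma}

\begin{theorem}\label{th:up}
Assume A.1--A.5, and A.6 in case III. Let $\widehat f$ be given by \eqref{est}--\eqref{J}, with
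\[
\text{either}\quad\gamma=\tfrac12,\ \ \rho\ge17(D+K)\sqrt{\rr/\kappa},\qquad\text{or}\quad\gamma=1,\ \ \rho>0 .
\]
If $s=1/p<(2\nu+1)p^*$, take the largest $J$ allowed by \eqref{J}. Put $L=\ln^{2\gamma}N$. Then, for large $N$,
\begin{equation}\label{main}
\sup_{f\in\Theta}\EE\|\widehat f-f\|_2^2\le CA^2\,\Phi_{2\nu+1}\Big(\frac L{A^2N}\Big)+C\begin{cases}
0&\text{in case I},\\
N^{-\alpha_o}&\text{in case II},\\
A^2\,\Phi_{2\nu}\big(\frac L{A^2N^{\alpha^*}}\big)&\text{in case III},
\end{cases}
\end{equation}
with $C$ independent of $A$. In case II, if the scaling coefficients are estimated from channel $l^*$ alone, then $N^{-\alpha_o}$ may be replaced by $N^{-\alpha^*}$.
\end{theorem}

With $\gamma=1/2$, cases I and II give bounds (38) and (40) of [B], and the long-memory term of (40) loses its logarithm. With $\gamma=1$, case III gives the three lines of (41) of [B], and $\gamma=1/2$ improves the $\ln^2N$ there to $\ln N$. The largest $J$ is valid for every $s$ and $p$, so the estimator remains adaptive. In case II, the tuning of \eqref{est} does not involve the exponents $\alpha_l$.

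The departures from the printed theorem concern $\rho$ in case I, the threshold in case II, $J$ on the line $s=1/p$, and Assumption A.6. A change is needed at each of these points.

\begin{proposition}\label{prop}
As bounds over $\Theta$ under A.1--A.5, the assertions of Theorem~2 of {\rm[B]} fail as follows.
\begin{itemize}
\item[(a)] Bound (38) can fail for any $\rho$ chosen independently of $\sigma_l$, as condition (37) of {\rm[B]} permits.
\item[(b)] Bound (40) can fail with the value $\gamma=1$ prescribed in {\rm[B]}.
\item[(c)] Bound (38) fails with the $J$ of {\rm[B]} when $s=1/p<(2\nu+1)p^*$.
\item[(d)] Without A.6, there is a model in case III in which no estimator satisfies (41).
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:noA6}
The example in (d) has $p=1$. When $p\ge2$, case III of \eqref{main} with $\gamma=1$ holds without A.6, provided that $v_j$ in the threshold is replaced by $v_j+b_\omega$, where $b_\omega=\sum_l(\pi_lN^{-\alpha_l})^{1/2}|\int\Ul\sigma_l|$.
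\end{remark}

\section{Discussion}

By Theorems~\ref{th:low} and~\ref{th:up}, estimator \eqref{est} is optimal up to logarithms in case I. In case II, under A.7, the minimax rate is, up to logarithms, the larger of the i.i.d.\ rate and $N^{-\max_l\alpha_l}$. The lower bound $N^{-\min_l\alpha_l}$ asserted in (36) of [B] is false in general. The last statement of Theorem~\ref{th:up} contradicts it whenever $\alpha_o$ is smaller than both $\alpha^*$ and the i.i.d.\ exponent. All channels measure the same mean $\int f$, and one may use the best of them. We make no claim of optimality in case III.

\medskip\noindent
1. The closest proofs are those of Kulik and Raimondo (2009) and [B]. In [B] the noise is split along the filtration of the innovations. Second and fourth moments come from Rosenthal's inequality for martingales. Tail bounds need a martingale Bernstein inequality, a truncation level, and separate estimates for the predictable variation and the large increments. Independent errors get a further argument on a good event for the design. Lemma~\ref{lem:mom} replaces all of these steps. It also removes the extra factor $\sqrt{\ln N}$ in the threshold, which Kulik and Raimondo (2009, Remark~4.4) attribute to the martingale approximation. Their $L^p$ losses and unknown design densities are not considered here.

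\medskip\noindent
2. Conditioning on multipliers is a standard device for empirical processes. Han and Wellner (2019), for example, use multiplier inequalities in regression with errors that may depend on one another. At the level of variances, the special role of $\bar\eps$ is known from Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009); see also Caron Parte, Dedecker and Michel (2026, Proposition~4.1). Our observation is that conditioning alone gives the high moment that thresholding requires.

\medskip\noindent
3. The remaining tools are classical. Inequality \eqref{bern} below is a moment form of Bernstein's inequality. The comparison with $\sum\min(\beta^2,\lambda^2)$ is due to Donoho and Johnstone (1994). For estimates such as Lemmas~\ref{lem:thr} and~\ref{lem:besov}, see Delyon and Juditsky (1996) and Donoho et al.\ (1996). Boundedness of the signal serves to reach low smoothness in Reynaud-Bouret and Rivoirard (2010). The divergence computation for Theorem~\ref{th:low} follows Yang (2001) and [B].

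\section{Proofs}

The lower bounds use Fano's lemma in the following form (Bunea, Tsybakov and Wegkamp (2007), Lemma~A.1). If $n\ge2$ functions in $\Theta$ are at mutual $L^2$-distances at least $\delta$, and the Kullback divergences between their laws are at most $(\ln n)/16$, then $\mathcal R\ge c\delta^2$.

\head{Proof of Theorem \ref{th:low}.}
Set $\alpha_l=1$ in case I. For two functions $f,f'$, let $X_l$ be the vector with the i.i.d.\ entries $X_{li}=((f-f')*g_l)(t_{li})/\sigma_l(t_{li})$. The divergence between the two laws is
\begin{align}
\mathcal K=\tfrac12\sum_l\EE X_l^T\Sigma_l^{-1}X_l
&=\tfrac12\sum_l\big[\Var(X_{l1})\Tr\Sigma_l^{-1}+(\EE X_{l1})^2\,{\bf1}^T\Sigma_l^{-1}{\bf1}\big]\nonumber\\
&\le C\sum_l\big[N\Var X_{l1}+N^{\alpha_l}(\EE X_{l1})^2\big].\label{KL}
\end{align}
If $f-f'$ belongs to a single high level $j$, then A.2--A.4 give $\mathcal K\le CN\sigma_o^{-2}2^{-2\nu_oj}\|f-f'\|_2^2$. Let $c_0>0$ be small. The test functions below then lie in $\Theta$, since $s\ge1/p$.

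\emph{Dense case.} Take $2^{j(2s+2\nu_o+1)}\asymp A^2N/\sigma_o^2$. The Varshamov--Gilbert lemma (Tsybakov (2009), Lemma~2.9) gives at least $2^{2^j/8}$ vectors $z\in\{0,1\}^{2^j}$ at mutual Hamming distances at least $2^j/8$. The functions $c_0A2^{-j(s+1/2)}\sum_kz_k\psi_{jk}$ have $\delta^2=c_0^2A^22^{-2js}/8$ and $\mathcal K\le Cc_0^22^j$.

\emph{Sparse case.} Take $2^{j(2s^*+2\nu_o)}\asymp A^2N/(\sigma_o^2\ln N)$. The $2^j$ functions $c_0A2^{-js^*}\psi_{jk}$ have $\delta^2=2c_0^2A^22^{-2js^*}$ and $\mathcal K\le Cc_0^2j$.

\emph{The mean in case II.} For the constants $0$ and $c_0N^{-\alpha^*/2}$, the variances in \eqref{KL} vanish, so $\mathcal K\le Cc_0^2$.

Fano's lemma gives the three bounds. $\Box$

\head{Proof of Lemma \ref{lem:mom}.}
Let $Z_i$ be independent, with $|Z_i|\le B$ and $\sum\EE Z_i^2\le V$, and let $S=\sum(Z_i-\EE Z_i)$. Then
\begin{equation}\label{bern}
\EE|S|^P\le2\big(\sqrt{PV}+PB\big)^P .
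\end{equation}
Indeed, put $1/x=\sqrt{V/P}+B$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\EE e^{\pm xS}\le e^{x^2V}\le e^P$. Now apply $|z|^P\le(P/e)^Pe^{|z|}$ with $z=xS$.

\emph{Conditioning.} Fix a channel, drop its index, and write $U=\Ul$. Given the errors, the variables $Z_i=y_iU(t_i)/h(t_i)$ are independent, with means $\int U\,(f*g)+\eps_i\int U\sigma$. Center them at these means to form $S$. By \eqref{pars}, the variable in \eqref{mom1} is the sum over the channels of $S/N$.

We have $|y_i|\le w_i:=M\|g\|_1+\sigma_1|\eps_i|$. So \eqref{bern} holds conditionally, with $V=\|U\|_2^2\sum w_i^2/m_1$ and $B=\|U\|_\infty\max_iw_i/m_1$. Averaging over the errors and using Minkowski's inequality gives
\begin{equation}\label{cond}
\Big\|\frac SN\Big\|_P\le2^{1/P}\sqrt{\frac P{Nm_1}}\,\|U\|_2
\left[\Big\|\Big(\frac1N\sum_iw_i^2\Big)^{1/2}\Big\|_P+\sqrt{\frac P{Nm_1}}\,\frac{\|U\|_\infty}{\|U\|_2}\,\big\|\max_iw_i\big\|_P\right].
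\end{equation}

\emph{The two terms in the bracket.} A standard normal $\zeta$ has $\|\zeta\|_P\le\sqrt P$, so $\|\max_iw_i\|_P\le N^{1/P}\|w_1\|_P\le eD\sqrt P$. Also $\|U\|_\infty\le C2^{j/2}\|U\|_2$, because $U$ has degree at most $2^{j+1}$. The second term is therefore $O(P\sqrt{2^J/N})$, which tends to zero by \eqref{J}.

For the first term, diagonalize $\Sigma$ to write $T:=\sum\eps_i^2/(N\tau^2)=\sum\mu_i\zeta_i^2$. Here the $\zeta_i$ are independent standard normals, $\mu_i\ge0$ and $\sum\mu_i=1$. Under \eqref{lm} the covariance at lag $n$ is $O(n^{-\alpha})$, so bounding eigenvalues by absolute row sums gives $\mu_i\le CN^{-\alpha}$. In case I, $\mu_i=1/N$. In either event $P\mu_i\le1$ for large $N$. Using $T\le e^{T/2}$, and $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$, we get
\[
\EE T^{P/2}\le\EE e^{PT/4}=\prod_i(1-P\mu_i/2)^{-1/2}\le e^{P/2}.
\]
The first term is thus at most $M\|g\|_1+\sigma_1\tau\|\sqrt T\|_P\le\sqrt e\,D$.

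Since $\sqrt e<2$ and $1/(Nm_1)\le1/\theta$, inequality \eqref{cond} gives $\|S/N\|_P\le2D\sqrt{P/\theta}\,\|U\|_2$ for large $N$. Summing over the channels with \eqref{norm} proves \eqref{mom1}.

\emph{The mean of the errors.} As $\bar\eps$ is Gaussian, $\|\bar\eps\int U\sigma\|_P\le\sqrt{P\Var\bar\eps}\;|\int U\sigma|$. In case I this is at most $D\sqrt{P/\theta}\,\|U\|_2$, by the Cauchy--Schwarz inequality. In case II it is zero for $j\ge m_o$, because $\tilde U(0)=0$. In case III it is at most $2K\sqrt{P/\theta}\,\|U\|_2$, by \eqref{lm}, A.6 and $n_{lj}\le1/\theta$. Summing again with \eqref{norm} proves \eqref{mom2}. $\Box$

\head{Proof of Lemma \ref{lem:thr}.}
Either $u=|\xi|$, or $u=|\beta|$ and $|\beta+\xi|\le\lambda$. Hence $u\le|\xi|+\lambda$. If $|\xi|>\lambda/2$, then $u^2\le9\xi^2\le3\lambda^2(2|\xi|/\lambda)^P$. If $|\xi|\le\lambda/2$ and $|\beta|\le\lambda/2$, then $u=|\beta|$. In the remaining case, $u\le3\lambda/2\le3\min(|\beta|,\lambda)$. $\Box$

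\head{Proof of Lemma \ref{lem:besov}.}
By scaling, let $A=1$. Assumption A.5, with H\"older's inequality if $p>2$, gives
\begin{equation}\label{level}
\sum_k|\beta_{jk}|^{p'}\le C2^{-jp's'},\qquad\text{and hence}\qquad\sum_k\beta_{jk}^2\le C2^{-2js'} .
\end{equation}
Since $\min(y,z)\le y^{p'/2}z^{1-p'/2}$, level $j$ contributes at most a constant times the smallest of
\[
x2^{ja},\qquad x^{1-p'/2}2^{-jb},\qquad2^{-2js'},\qquad\text{where }b=p's-a(1-p'/2).
\]
If $s>ap^*$, then $b>0$. Use the first bound up to the point $2^{j(2s+a)}=1/x$, and the second beyond it. Both equal $x^{2s/(2s+a)}$ at that point and decay geometrically away from it.

If $s\le ap^*$, then $b\le0$. Use the second bound up to the point $2^{j(2s'+a-1)}=1/x$, and the third beyond it. Both equal $x^{2s'/(2s'+a-1)}$ there. The decay is again geometric, unless $s=ap^*$. In that case $b=0$, and the lower levels give $O(\ln(1/x))$ equal terms. $\Box$

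\head{Proof of Theorem \ref{th:up}.}
Put $\xi_\omega=\widehat\beta_\omega-\beta_\omega$. Since $6e<17$, either choice of $(\gamma,\rho)$ turns \eqref{mom2} into $\|\xi_\omega\|_P\le\lambda_j/(2e)$ for large $N$. That is,
\begin{equation}\label{small}
\EE\big(2|\xi_\omega|/\lambda_j\big)^P\le e^{-P}=1/N .
\end{equation}
By Lemma~\ref{lem:thr} and orthonormality,
\begin{equation}\label{oracle}
\EE\|\widehat f-f\|_2^2\le E_0+9\sum_{j<J,\,k}\min(\beta_{jk}^2,\lambda_j^2)+\frac3N\sum_{j<J,\,k}\lambda_j^2+\sum_{j\ge J,\,k}\beta_{jk}^2 ,
\end{equation}
where $E_0$ is the risk of the $2^{m_o}$ scaling coefficients in case II, and $E_0=0$ otherwise.

\emph{The term $E_0$.} At that level, $v_j^2\le C/N$, and so $\|\Ul\|_2\le C$ by \eqref{norm}. The bound $u\le|\xi|+\lambda$, together with \eqref{mom1} and \eqref{lm}, gives $E_0\le C(L/N+N^{-\alpha_o})$. If only channel $l^*$ is used at that level, the same argument with $\rr=1$ gives $C(L/N+N^{-\alpha^*})$.

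\emph{Levels below $J$.} Keep just one channel in the sum defining $v_j^{-2}$: channel $l^*$ in case III, and one with $\nu_l=\nu_o$ otherwise. This gives
\[
\lambda_j^2\le C\,\frac LN\,2^{2\nu j}+C\,\frac L{N^{\alpha^*}}\,2^{(2\nu-1)j}.
\]
In this paragraph, terms with $\alpha^*$ are present only in case III. Since $\min(\beta^2,y+z)\le\min(\beta^2,y)+\min(\beta^2,z)$, Lemma~\ref{lem:besov} with $a=2\nu+1$ and $a=2\nu$ bounds the first sum in \eqref{oracle} by the right side of \eqref{main}. Since $2^{J(2\nu+1)}\le N$, the next term is at most $C(L/N+L/N^{\alpha^*})$. This term and the $L/N$ in $E_0$ are absorbed, because $x\le\Phi_a(x)$.

\emph{Levels from $J$ on.} Let $a=2\nu+1$, and let $d$ be the power of $x$ in $\Phi_a(x)$. We show that the last sum in \eqref{oracle} is $o(\Phi_a(L/N))$. By A.1, $|\beta_{jk}|\le CM2^{-j/2}$. With \eqref{level}, this shows that $\sum_k\beta_{jk}^2=O(2^{-jb})$ both for $b=2s'$ and for $b=p's$. The last sum is therefore $O(2^{-Jb})=O(N^{-b/a}\ln^bN)$, which suffices when $d<b/a$.

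If $s>ap^*$, then $d=2s/(2s+a)<p's/a$. If $1/p<s\le ap^*$, then $2s'>1$, and so $d<2s'/a$. Finally, if $s\le\min(1/p,ap^*)$, take $b=ps\le1$ and note that
\[
\frac ba-d=\frac{2(1-ps)(ap^*-s)}{a(2s'+a-1)}\ge0 .
\]
Equality occurs in two cases. When $s=ap^*$, the sum is $O(N^{-d}\ln N)$, while $\Phi_a(L/N)\asymp(L/N)^d\ln N$. When $s=1/p<ap^*$, we chose $2^J\asymp N^{1/a}$, and the sum is $O(N^{-d})$. Both bounds suffice. $\Box$

\bigskip
The main theorem is now proved. It remains to verify the remarks and the counterexamples.

\head{Proof of Remark \ref{rem:A6}.}
Finitely many levels are always covered by the Cauchy--Schwarz inequality, so let $j$ be large. For bounded variation, $|\tilde\sigma_l(m)|\le C/|m|$. Hence $\sum_{|m|\ge2^j/3}|\tilde\sigma_l(m)|^2\le C2^{-j}$, which gives A.6.

Under the second condition, on $|m|\asymp2^j$ the multiplier $\theta_l\tilde g_l/G_j$ has modulus of order $\|\Ul\|_2$ and increments $O(2^{-j}\|\Ul\|_2)$. Also $\tilde\psi_{jk}(m)=2^{-j/2}e^{-2\pi imk2^{-j}}\Psi(m2^{-j})$, with $\Psi$ Lipschitz. Parseval's identity for first differences gives $\|\sin(\pi(t-k2^{-j}))\Ul\|_2\le C2^{-j}\|\Ul\|_2$. The Cauchy--Schwarz inequality with weight $1+2^j|\sin(\pi(t-k2^{-j}))|$ then gives $\|\Ul\|_1\le C2^{-j/2}\|\Ul\|_2$, and A.6 follows. $\Box$

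\head{Proof of Remark \ref{rem:A7}.}
The spectral density $\phi$ is bounded below, so $\Sigma_l\ge cI$, and the trace bound follows. For $z\in\mathbb R^N$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
({\bf1}^Tz)^2\le C\,z^T\Sigma_lz\int_{-\pi}^{\pi}\frac{\min(N,|x|^{-1})^2}{\phi(x)}\,dx\le CN^{\alpha_l}z^T\Sigma_lz .
\]
Take $z=\Sigma_l^{-1}{\bf1}$. $\Box$

\head{Proof of Remark \ref{rem:noA6}.}
With the enlarged thresholds, \eqref{small} follows from \eqref{mom1} and \eqref{lm}. At level $j$, the integrals $\int U^{(l)}_{jk}\sigma_l$ are wavelet coefficients of the function with Fourier coefficients $\theta_l\overline{\tilde g_l}\,\tilde\sigma_l/G_j$, $|m|\le2^{j+1}$. Its squared norm is at most $\sigma_{l1}^2\theta_lv_j^2/\kappa$. Bessel's inequality and $\pi_lN^{-\alpha_l}\theta_l\le2^j$ give $\sum_kb_{jk}^2\le C2^jv_j^2$. So the sum of the squared thresholds over a level keeps its order. For $p\ge2$, the bounds for \eqref{oracle} involve the thresholds only through these sums. $\Box$

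\head{Proof of Proposition \ref{prop}.}
Take $\rr=1$ and $h=1$ throughout.

(a) Let $f=0$, $\tau=1$, and let $\sigma$ be constant. Given the design, $\widehat\beta_\omega$ is centered Gaussian with variance $\sigma^2N^{-2}\sum_iU(t_i)^2$. At level $j=J-1$ we have $\|U\|_2^2\asymp2^{2\nu j}$ and $\|U\|_\infty^2=o(N\|U\|_2^2)$. By Chebyshev's inequality, the variance exceeds $c\sigma^22^{2\nu j}/N$ with probability at least $1/2$. Hence $\Pr(|\widehat\beta_\omega|>\lambda_j)\ge cN^{-C\rho^2/\sigma^2}$, with $C$ independent of $\sigma$. Since $2^j\lambda_j^2\ge c\ln^{-2\nu}N$, the risk is at least $cN^{-C\rho^2/\sigma^2}\ln^{-2\nu}N$. This contradicts (38) for large $\sigma$.

(b) Let $s>(2\nu+1)p^*$ and $\alpha>d=2s/(2s+2\nu+1)$. Take the largest $j$ with $2^{j(s+1/2)}\lambda_j\le A$, and $f=\frac12\lambda_j\sum_k\psi_{jk}\in\Theta$. By \eqref{small}, each coefficient at this level is set to zero with probability at least $1-1/N$. The risk is thus at least $c2^j\lambda_j^2\asymp(\ln^2N/N)^d$, whereas (40) asserts $O((\ln N/N)^d)$.

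(c) For small $c_0$, the function $c_02^{-J/2}\psi_{J0}$ lies in $\Theta$ and is orthogonal to $\widehat f$. The risk is at least $c_0^22^{-J}\asymp N^{-1/(2\nu+1)}\ln N$, whereas (38) asserts $O((\ln N/N)^{1/(2\nu+1)})$.

(d) Take $\nu=1$, $\alpha=1/2$, $p=1$ and $s=3/2$. Then (41) asserts a risk of order at most $N^{-3/10}\ln^{6/5}N$. Define the errors by
\[
\sum_ma_mz^m=\big(1+(\Gamma(1/4)-1)z\big)(1-z)^{-1/4}.
\]
They satisfy \eqref{lm}. The first factor has no zero on the unit circle, so they satisfy A.7 by Remark~\ref{rem:A7}.

Let $j_1=m_o+2$ and $j_{n+1}=N_n=2^{8j_n}$. Let $\tilde g(0)=1$ and $\tilde g(m)=\tilde g(-m)=\pm1/|m|$. By Salem and Zygmund (1954), the terms of a real trigonometric polynomial of degree $Q\ge2$ can be given signs so that its supremum norm is at most $C\sqrt{\ln Q}$ times its $L^2$-norm. The $\psi_{j_n0}$ have disjoint spectra, so we can choose the signs to make $\|g*\psi_{j_n0}\|_\infty\le C\sqrt{j_n}\,2^{-j_n}$ for every $n$. Put
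\[
F_n=1+c_1\sum_{i\le n}\frac{2^{j_i}}{j_i}\,\psi_{j_i0},\qquad\sigma=\lim_{n\to\infty}g*F_n .
\]
For small $c_1$ we have $1/2\le\sigma\le3/2$ and $\|\sigma-g*F_n\|_\infty\le CN_n^{-1/2}$.

For $N=N_n$, compare $0$ with $f=c_0N^{-1/4}F_n=c_02^{-2j_n}F_n$. The Besov and supremum norms of $f$ tend to zero, so $f\in\Theta$. Moreover $(g*f)/\sigma=c_0N^{-1/4}(1+O(N^{-1/2}))$, so \eqref{KL} gives $\mathcal K\le Cc_0^2$. For small $c_0$, Fano's lemma yields $\mathcal R\ge c\|f\|_2^2\ge cN^{-1/4}\ln^{-2}N$ along $N=N_n$. This contradicts (41) for every estimator. $\Box$

\end{document}
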